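# On risk averse competitive equilibrium one security short of completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-stage market of Gérard, Leclère and Philpott. It has one good, one producer, one consumer, quadratic welfare, and a common polyhedral risk measure given by a list of distributions of full support. With Arrow–Debreu securities for all scenarios but one, equilibrium decisions are unique and efficient. We show that if one more security is withdrawn, there can be exponentially many equilibria, and deciding whether a second equilibrium decision exists is NP-complete. For each fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish a market whose only equilibrium attains at most a fraction $\gamma$ of the optimal welfare from one with an equilibrium attaining at least $1-\gamma$. These results concern exact equilibria and risk measures built for the purpose. With no securities at all, the set of equilibrium decisions can be computed in polynomial time.

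## 1. Introduction

Investment in electricity markets is often studied with equilibrium models in which price-taking agents use coherent risk measures (see Ehrenmann and Smeers [6] and de Maere d'Aertrycke et al. [4]). When every risk can be traded, an equilibrium solves a risk averse planning problem, as shown by Ralph and Smeers [15] and Philpott et al. [14]. It can then be found by convex optimization. Actual risk markets are incomplete. Abada et al. [1] study multiplicity of equilibria in that case, and Khajepour et al. [12] study the limit as instruments are added.

Gérard, Leclère and Philpott [9] compare two extremes in a market with one producer and one consumer. With all Arrow–Debreu securities, equilibrium decisions are unique. With none, they give an example with three equilibria, and observe that standard methods miss some of them even after many restarts. Their three equilibria are close together, and none is preferred by both agents. One might hope that a nearly complete market behaves nearly like a complete one, or that a better algorithm would find all the equilibria that matter.

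In this paper we show that both hopes fail in the same model, the second unless P = NP. We allow a security for every scenario but two, so that one more security would complete the market. From a Boolean formula with $N$ satisfying assignments we build such a market with exactly $2N+1$ equilibria. One is easy to find and gives both agents almost nothing. The others are almost efficient, and both agents prefer them. Exponential multiplicity of isolated equilibria, computational hardness and Pareto ranking are all absent at the two extremes, so they are caused by partial risk trading.

Several earlier results are related. Hart [11] showed that equilibria of incomplete markets can be Pareto ranked. Geanakoplos and Mas-Colell [8] showed that one missing asset can cause indeterminacy when assets are nominal, which ours are not. Hardness of deciding uniqueness is known for bimatrix games (Gilboa and Zemel [10]) and Leontief exchange economies (Codenotti et al. [2]). The form of our statement, with one poor equilibrium and further good ones indexed by satisfying assignments, follows Conitzer and Sandholm [3]. In those settings even finding one equilibrium is hard. Here the problem reduces to a single real variable, and one equilibrium can always be approximated by bisection.

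Section 2 states the model. Section 3 reduces it to a parametric linear program and treats the tractable cases. Section 4 gives the construction and its consequences.

### 1.1. Notation

The set of scenarios $\Omega$ is finite. Random variables and signed measures are vectors indexed by $\Omega$, operations on random variables are componentwise, and $\langle q,Z\rangle=\sum_\omega q_\omega Z_\omega$. The unit mass at $\omega$ is $e_\omega$, and $t^+=\max\{t,0\}$. In complexity statements all data are rational and written in binary.

## 2. Statement of problem

The producer chooses a quantity $x\ge0$ before the scenario is known, and a recourse quantity $x_r\ge0$ afterwards. The consumer buys $y\ge0$ once the scenario is known. Before payments, their welfares are
$$W_p=-\tfrac12cx^2-\tfrac12c_rx_r^2,\qquad W_c=Vy-\tfrac12ry^2 ,$$
where $c>0$ is a number and $c_r,V,r$ are positive random variables. Both agents use the risk measure
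$$\mathbb F[Z]=\min_{q\in\mathcal Q}\langle q,Z\rangle,\qquad \mathcal Q=\operatorname{conv}\{Q_1,\dots,Q_K\}.$$
Each distribution $Q_k$ charges every scenario, as in the uniqueness result of [9]. A *market* is the list $(c,c_r,V,r,Q_1,\dots,Q_K)$.

### 2.1. Social planner problem

The optimal risk-adjusted welfare is
$$W^*=\max\{\mathbb F[W_p+W_c]\;:\;y\le x+x_r\}.$$

### 2.2. Equilibrium problem

Let $T\subseteq\Omega$. For each $\omega\in T$ there is a security that costs $\mu_\omega$ and pays 1 in scenario $\omega$. The producer and the consumer hold portfolios $a$ and $b$ that vanish outside $T$. Prices $(\pi,\mu)$ form an *equilibrium* if the following system has a solution:
$$
\begin{aligned}
&\max_{x,x_r,a}\ \mathbb F[W_p+\pi(x+x_r)+a]-\textstyle\sum_{\omega\in T}\mu_\omega a_\omega,\\
&\max_{y,b}\ \mathbb F[W_c-\pi y+b]-\textstyle\sum_{\omega\in T}\mu_\omega b_\omega,\\
&0\le x+x_r-y\ \perp\ \pi\ge0\quad\text{on }\Omega,\\
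&0\le -a-b\ \perp\ \mu\ge0\quad\text{on }T .
\end{aligned}
$$
We call $x$ an *equilibrium decision*, and write $U_p$ and $U_c$ for the two optimal values. The cases $T=\emptyset$ and $T=\Omega$ are the problems RaEq and RaEq-AD of [9].

## 3. An equivalence between equilibrium problems and parametric linear programs

### 3.1. Reduction to one variable

Put $\theta=r/(r+c_r)$. For $x\ge0$ define
$$\pi(x)=(1-\theta)(V-rx)^+,\qquad P(x)=x\,\pi(x)+\frac{\pi(x)^2}{2c_r},\qquad C(x)=\frac{(V-\pi(x))^2}{2r}.$$
These are the spot price, the producer's profit before first-stage cost, and the consumer's surplus. The total $S=P+C$ is the largest second-stage surplus attainable with $x$. It is concave and satisfies $S'(x)=\pi(x)$. For $x\le V/r$,
$$S(x)=\frac{\theta V^2}{2r}+(1-\theta)\Big(Vx-\frac{rx^2}{2}\Big),$$
and beyond $V/r$ it is constant.

We may therefore specify a scenario by its surplus. If $\sigma_0,\sigma_1,\sigma_2>0$, then $\sigma_0+\sigma_1x-\sigma_2x^2/2$ is the surplus on $[0,\sigma_1/\sigma_2]$ of the scenario with
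$$\theta=\frac{2\sigma_0\sigma_2}{\sigma_1^2+2\sigma_0\sigma_2},\qquad V=\frac{\sigma_1}{1-\theta},\qquad r=\frac{\sigma_2}{1-\theta},\qquad c_r=\frac{\sigma_2}{\theta}.\tag{1}$$

Trading forces the agents' worst-case measures to agree on the traded payoffs. This is a standard principle (see [4, 12, 15]). Here it leads to the linear program
$$\mathrm{LP}(x):\quad\min\big\{\langle q,P(x)\rangle+\langle q',C(x)\rangle\;:\;q,q'\in\mathcal Q,\ q=q'\text{ on }T\big\}.$$
The *margin* of a pair $(q,q')$ at $x$ is $\langle q,\pi(x)\rangle-cx$.

**Proposition 1.** *Prices $(\pi,\mu)$ form an equilibrium with decision $x$ if and only if $\pi=\pi(x)$ and some solution $(q,q')$ of $\mathrm{LP}(x)$ has zero margin and satisfies $q=\mu$ on $T$. In that case*
$$U_p=\langle q,P(x)\rangle-\tfrac12cx^2,\qquad U_c=\langle q',C(x)\rangle .$$

*Proof.* Full support makes $\mathbb F$ strictly increasing. Second-stage decisions are thus optimal in each scenario, which gives $x_r=\pi/c_r$ and $y=(V-\pi)^+/r$. With these decisions, the spot market clears exactly when $\pi=\pi(x)$.

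The remaining problems, in $(x,a)$ and in $b$, are concave. Their optimality conditions require measures
$$q\in\arg\min_{\mathcal Q}\langle\cdot,P(x)+a\rangle,\qquad q'\in\arg\min_{\mathcal Q}\langle\cdot,C(x)+b\rangle\tag{2}$$
with $q=q'=\mu$ on $T$ and $\langle q,\pi\rangle=cx$. The constraint $x\ge0$ does not alter the last equation, because $\langle q,\pi\rangle\ge0$. Since $\mu>0$, the security market clears exactly when $b=-a$.

By linear programming duality, a feasible pair solves $\mathrm{LP}(x)$ if and only if (2) holds with $b=-a$ for some $a$ supported on $T$. This $a$ is the multiplier of the constraint $q=q'$ on $T$. Finally, each portfolio costs its expectation under its holder's measure, which gives $U_p$ and $U_c$. ∎

### 3.2. The tractable cases

Let $X$ be the set of equilibrium decisions. Part (ii) below is essentially the complete-market result of [9].

**Proposition 2.**

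*(i) For every $T$, the set $X$ is a nonempty union of $O(|\Omega|\,16^K)$ closed intervals, possibly reduced to points. Their endpoints are rational or quadratic irrational numbers of polynomial size. Some point of $X$ can be located within $2^{-j}$ in time polynomial in the input and $j$.*

*(ii) If $|\Omega\setminus T|\le1$, then $X$ is a single point and $U_p+U_c=W^*$.*

*(iii) If $T=\emptyset$, then $X$ can be computed in polynomial time. Of any two equilibria, the producer strictly prefers one and the consumer strictly prefers the other.*

*Proof.* (i) Let $\Gamma(x)$ be the set of margins of the solutions of $\mathrm{LP}(x)$. It is a nonempty compact interval, computable by linear programming, and $\Gamma$ is upper semicontinuous. It is positive at $0$ and negative for $x\ge\max_\omega V_\omega/r_\omega$. Between a point where $\Gamma$ is positive and one where it is negative lies a point with $0\in\Gamma(x)$. Hence $X$ is nonempty and closed, and bisection applies.

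The feasible set of $\mathrm{LP}(x)$ is the image of a standard-form polytope in $2K$ weights. It is therefore the convex hull of a list of at most $4^K$ pairs, each of polynomial size. Cut the half-line at the points $V_\omega/r_\omega$. On each piece, every listed pair has a quadratic objective and an affine margin. Cut again at the isolated zeros of the margins and of the differences of objectives. We have $x\in X$ exactly when some optimal listed pair has margin $\ge0$ and some optimal listed pair has margin $\le0$. This condition is constant between consecutive cuts.

(ii) Two distributions that agree on $T$ are now equal. At an equilibrium, $(x,q)$ is thus a saddle point of $\langle q,S(x)\rangle-cx^2/2$. So $x$ maximizes the strictly concave function $\mathbb F[S(x)]-cx^2/2$, whose maximum is $W^*$.

(iii) In the proof of (i) we can use the list of $K^2$ pairs $(Q_k,Q_l)$, which gives a polynomial algorithm. Now let $x<x'$ belong to $X$. Since $\langle q,\pi(x)\rangle=cx>0$, some price is positive at $x$. Hence $\pi(x)\ge\pi(x')$, strictly in some scenario, and the consumer strictly prefers $x'$. At prices $\pi(x)$ the producer can repeat the plan used at $\pi(x')$. That plan sells a positive amount in every scenario, so the producer strictly prefers $x$. ∎

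The first case not covered by (ii) is $|\Omega\setminus T|=2$, to which we now turn.

## 4. Exponentially many risk averse equilibria

Let $\Phi$ be a formula in conjunctive normal form with $m\ge1$ variables, no empty clause, and $N$ satisfying assignments. Its length $|\Phi|$ is $m$ plus the number of occurrences of literals.

**Theorem 3.** *Fix $\eta\in(0,1)$. From $\Phi$ one can compute in polynomial time a market with $|\Omega|=O(|\Phi|)$, $K=O(|\Phi|)$ and $|W^*-10|\le\eta$ that has the following properties.*

*(i) For $T=\Omega\setminus\{1,2\}$ there are exactly $2N+1$ equilibria, with distinct decisions and distinct spot prices.*

*(ii) One of them is rational, is computed along with the market, and has $U_p\le\eta$ and $U_c\le\eta$. Each of the other $2N$ has $U_p\ge\frac{15}4-\eta$ and $U_c\ge\frac{25}4-\eta$.*

*(iii) For $T=\emptyset$ the equilibrium is unique, and its spot prices are those of the first equilibrium in (ii).*

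The construction uses a family of pairs $(q,q')$ that have the same objective value in $\mathrm{LP}(x)$ throughout an interval of $x$, but whose margins have both signs. A small perturbation breaks the tie. As $x$ increases, the perturbed optimum runs through all truth assignments, and its margin is positive at the satisfying ones.

### 4.1. A parametric linear program

Parametric linear programs can have exponentially many breakpoints (Murty [13]; see also Gärtner et al. [7]). They can also encode NP-hard problems along their solution paths (Disser and Skutella [5]). We need the following explicit version, proved in Appendix A.

**Lemma 4.** *From $\Phi$ one can compute in polynomial time a linear form $L$ and a polytope*
$$R=\{z=(z_0,\dots,z_n)\;:\;0\le z_n\le1,\ H(z)\ge0\},$$
*where $n=O(|\Phi|)$ and $H$ is an affine map with $O(|\Phi|)$ components. On $R$, all components of $z$ and $H(z)$ are at most $M=2^{m+2}$ in absolute value.*

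*Moreover, there are points $z(i)\in R$ for integers $|i|\le2^m$, and numbers $s_i\in(i,i+1)$ for $-2^m\le i<2^m$, with the following properties. Put $s_{-2^m-1}=-\infty$ and $s_{2^m}=+\infty$.*

*(a) The set of minimizers of $L(z)-2sz_0$ on $R$ is $\{z(i)\}$ if $s_{i-1}<s<s_i$, and the segment $[z(i),z(i+1)]$ if $s=s_i$.*

*(b) We have $z_n(i)=1$ for exactly $N$ integers $i$, all odd, and $z_n(i)=0$ for the others.*

The polytope $R$ has too many vertices to be listed in a risk set. We write it as the intersection of two polytopes with few vertices, one for each agent. That such intersections can be complicated is known (see Tiwary [16]). Let $w=(z,h)\in\mathbb R^d$, where $h$ has as many components as $H$, and put
$$
\begin{aligned}
Y^p&=\Big\{w:\ 0\le z_n\le1,\ z_j\ge-M\ (j<n),\ h\ge0,\ \textstyle\sum_{j<n}z_j+\sum_ih_i\le dM\Big\},\\
Y^c&=\Big\{w:\ 0\le z_n\le1,\ z_j\ge-M\ (j<n),\ \textstyle\sum_{j<n}z_j\le dM,\ h=H(z)\Big\}.
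\end{aligned}
$$
Each is an affine copy of the product of a simplex and a segment, with at most $2d$ explicit vertices. Furthermore,
$$Y^p\cap Y^c=\{(z,H(z)):z\in R\}.\tag{3}$$

### 4.2. The market

We fix a small rational $\beta\in(0,1/20]$, and then a rational $\delta\in(0,\beta)$ that is small compared with $\beta$. Both depend only on $\eta$. The constants implied by $O(\beta)$ and $O(\delta)$ below are absolute. Let $J=[0,6/5]$.

**Costs and utilities.** Take $c=3$ and $\Omega=\{1,\dots,d+7\}$. Scenarios 1 and 2 both have $V=40$ and $r=32$. Their recourse costs are chosen so that $\theta_1=\delta$ and $\theta_2=1-\delta$. Thus the untraded risk is whether recourse is expensive or cheap. On $J$, direct calculation gives
$$\pi_2=O(\delta),\qquad P_2=O(\delta),\qquad C_1=16x^2+O(\delta),$$
where the error terms are polynomials of degree at most two with coefficients $O(\delta)$. It also gives
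$$P_1-P_2=(1-2\delta)\,x\,(40-32x),\qquad C_2-C_1=(1-2\delta)(25-16x^2).\tag{4}$$
Both differences are nonnegative on $J$, positive on $(0,6/5]$, and at least 1 on $[3/4,6/5]$.

Scenarios 3 to 6 are defined through (1) by their surpluses on $J$:
$$S_3=8+4x-\tfrac12x^2,\qquad 15S_4=16S_3-P_2-C_1,\qquad S_5=S_3+1,\qquad S_6=S_3-x.\tag{5}$$
Scenario 3 has $V=8$ and $r=c_r=2$. Since $15S_4=128+64x-24x^2+O(\delta)$, formula (1) applies to scenario 4, and its price vanishes at $4/3+O(\delta)$, outside $J$. Scenarios $7,\dots,d+7$ are copies of scenario 3.

All prices are positive on $J$. All of $\pi,P,C$ are bounded on $[0,\infty)$ by an absolute constant.

**Risk set.** Let $I=[1-2\beta,1-\beta]$, and let $s(x)=\kappa_0+\kappa_1x$ be the increasing affine map of $I$ onto $[-2^m,2^m]$. For $w=(z,h)$ put $\alpha(w)=1-(1-\delta)z_n$. This lies in $[\delta,1]$ on $Y^p\cup Y^c$. Define signed measures, affine in $w$, by
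$$
\begin{aligned}
D(w)&=(L(z)-2\kappa_0z_0)(e_5-e_3)+2\kappa_1z_0(e_6-e_3)+(e_7-e_3)+\sum_{i=1}^dw_i(e_{7+i}-e_3),\\
A(w)&=\frac{\alpha(w)}{16}(e_2+15e_4)+(1-\alpha(w))e_3+\varepsilon D(w),\\
B(w)&=A(w)+\frac{\alpha(w)}{16}(e_1-e_2).
\end{aligned}
$$
By (5), for $x\in J$,
$$\langle A(w),P(x)\rangle+\langle B(w),C(x)\rangle=S_3(x)+\varepsilon\big(L(z)-2s(x)z_0\big).\tag{6}$$
With $\mathbb P$ the uniform distribution on $\Omega$, the risk set is
$$\mathcal Q=\delta\,\mathbb P+(1-\delta)\operatorname{conv}\big(\{e_1,e_2\}\cup A(Y^p)\cup B(Y^c)\big).$$
It is the convex hull of at most $4d+2$ explicit points.

**Choice of $\varepsilon$.** List the vertices of $Y^p$ as $(w^k)_{k\in\mathcal K_p}$ and those of $Y^c$ as $(w^k)_{k\in\mathcal K_c}$, with disjoint index sets. Let $\mathcal W$ be the polytope of pairs $(\lambda,\lambda')$ of probability vectors on $\mathcal K_p\cup\mathcal K_c$ with $\sum_k\lambda_kw^k=\sum_k\lambda'_kw^k$. On $\mathcal W$ define the nonnegative linear functions
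$$t=\frac1{16}\sum_{k\in\mathcal K_c}\lambda_k\alpha(w^k),\qquad t'=\frac1{16}\sum_{k\in\mathcal K_p}\lambda'_k\alpha(w^k).$$
These objects have polynomial size and do not involve $\varepsilon$. By Cramer's rule and Hadamard's inequality, we can compute in polynomial time a rational $\tau>0$ such that, at every vertex of $\mathcal W$, either $t+t'=0$ or $t+t'\ge\tau$.

Let $\Lambda$ be the largest of the numbers $\|D(w)\|_1$ and $|L(z)-2s(x)z_0|$ over the listed vertices $w$ and the two endpoints $x$ of $J$. By convexity, $\Lambda$ bounds these quantities on $\operatorname{conv}(Y^p\cup Y^c)\times J$. Set
$$\varepsilon=\frac1{3\Lambda}\min\Big\{\tau,\frac{\delta}{|\Omega|}\Big\}.$$
Every element of $\mathcal Q$ then has mass one and positive entries. We have defined a market, in polynomial time.

### 4.3. Analytical results

Let $T=\Omega\setminus\{1,2\}$. Write $q=\delta\mathbb P+(1-\delta)u$ and $q'=\delta\mathbb P+(1-\delta)u'$. Solving $\mathrm{LP}(x)$ amounts to minimizing
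$$f_x(u,u')=\langle u,P(x)\rangle+\langle u',C(x)\rangle$$
over the feasible pairs $(u,u')$. Let $\mathcal F_0$ be the set of pairs of points of the segment $[e_1,e_2]$. Let $\mathcal F_1$ be the set of pairs of points of $\operatorname{conv}(A(Y^p)\cup B(Y^c))$ that agree on $T$.

**Lemma 5.** *The set of feasible pairs is $\operatorname{conv}(\mathcal F_0\cup\mathcal F_1)$. For $x\in J$:*

*(a) The minimum of $f_x$ on $\mathcal F_0$ is $16x^2+O(\delta)$. If $x>0$, it is attained only at $(e_2,e_1)$.*

*(b) The minimum of $f_x$ on $\mathcal F_1$ is $S_3(x)+O(\delta)$. If $x\ge3/4$, the minimizers are the pairs $(A(w),B(w))$ where $w=(z,H(z))$ and $z$ minimizes $L(z)-2s(x)z_0$ on $R$.*

*Proof.* Every $A(w)$ and $B(w)$ has mass $\varepsilon$ in scenario 7, while $e_1$ and $e_2$ vanish on $T$. In a feasible pair, $u$ and $u'$ thus give the same total weight to $A(Y^p)\cup B(Y^c)$, and their parts drawn from this set agree on $T$. This proves the first claim. Part (a) follows from (4) and the estimates preceding it.

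For (b), write $u$ and $u'$ as combinations, with weights $\lambda$ and $\lambda'$, of the points $A(w^k)$, $k\in\mathcal K_p$, and $B(w^k)$, $k\in\mathcal K_c$. Agreement on scenarios $8,\dots,d+7$ means that $(\lambda,\lambda')\in\mathcal W$. Let $w=(z,h)$ be the common barycentre. Then
$$u=A(w)+t(e_1-e_2),\qquad u'=B(w)-t'(e_1-e_2).$$
In particular, every point of $\mathcal W$ gives a pair in $\mathcal F_1$. By (6),
$$f_x(u,u')=S_3(x)+\varepsilon\big(L(z)-2s(x)z_0\big)+t(P_1-P_2)+t'(C_2-C_1).\tag{7}$$

Since $\alpha(w^k)>0$, we have $t=t'=0$ exactly when $\lambda$ is supported on $\mathcal K_p$ and $\lambda'$ on $\mathcal K_c$. The barycentres of such weights are precisely the points of the nonempty set (3). At these weights, (7) is at most $S_3+\varepsilon\Lambda$. At all weights it is at least $S_3-\varepsilon\Lambda$. This gives the minimum value.

Now let $x\ge3/4$. At a vertex of $\mathcal W$ with $t+t'>0$, (4) shows that (7) is at least $S_3-\varepsilon\Lambda+\tau$, which exceeds $S_3+\varepsilon\Lambda$. So every minimizing vertex, and hence every minimizer, has $t=t'=0$. The claim follows from (3) and (7). ∎

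*Proof of Theorem 3.* The function $S_3(x)-16x^2$ exceeds $1$ on $[0,3/4]$ and is below $-1$ on $[9/10,6/5]$. By Lemma 5, the solutions of $\mathrm{LP}(x)$ are the minimizers on $\mathcal F_0$ in the first range and the minimizers on $\mathcal F_1$ in the second. In between, every solution is a convex combination of minimizers of these two kinds.

On $J$ we have $\pi_3=4-x$ and $\frac{15}{16}\pi_4=4-3x+O(\delta)$. The margin is therefore
$$-3x+O(\delta)\quad\text{if }u=e_2,\qquad\quad 4-4x-2\alpha(w)x+O(\delta)\quad\text{if }u=A(w).\tag{8}$$
We apply Proposition 1 in four cases.

*Case a: $x\ge6/5$.* Every price is at most $14/5$, which is less than $3x$. There is no equilibrium.

*Case b: $0\le x\le3/4$.* The margin is positive at $0$. For $x>0$ the only solution is $(u,u')=(e_2,e_1)$. Its margin is affine and strictly decreasing in $x$, and by (8) it has one root $\bar x=O(\delta)$. This gives exactly one equilibrium, found by solving a rational linear equation. Since $P_2(\bar x)$ and $C_1(\bar x)$ are $O(\delta)$, so are $U_p$ and $U_c$.

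*Case c: $x\in[3/4,6/5]\setminus I$.* Here $|s(x)|>2^m$. The minimizer in Lemma 4 is $z(\pm2^m)$, for which $z_n=0$ and $\alpha=1$. The two margins in (8) are $-3x+O(\delta)$ and $4-6x+O(\delta)$. Both are negative, so there is no equilibrium.

*Case d: $x\in I$.* The solutions are those of Lemma 5(b). If $z_n(i)=0$, the margin at $z(i)$ is $4-6x+O(\delta)<0$. If $z_n(i)=1$, it is $4(1-x)+O(\delta)$. This is positive, because $1-x\ge\beta$ and $\delta$ is small compared with $\beta$.

For fixed $x$, the margin is affine along each segment $[z(i),z(i+1)]$. By Lemma 4(a), a solution with zero margin exists exactly when $s(x)=s_i$ for an index $i$ with $z_n(i)\ne z_n(i+1)$. That solution is then unique, and so is $\mu$. By Lemma 4(b) there are $2N$ such indices. They give distinct values of $x$, and hence of $\pi_3$. This proves (i).

At these $2N$ equilibria, (8) gives $\alpha=O(\beta)$. Thus $q$ and $q'$ are within $O(\beta)$ of $e_3$ in the $\ell^1$ norm, and
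$$U_p=P_3(1)-\tfrac32+O(\beta)=\tfrac{15}4+O(\beta),\qquad U_c=C_3(1)+O(\beta)=\tfrac{25}4+O(\beta).$$
Together with Case b, this proves (ii) for $\beta$ small enough.

Next we estimate $W^*$. A point of $Y^p$ with $z_n=1$ gives an element of $\mathcal Q$ within $O(\delta)$ of $e_3$. Hence
$$W^*\le\max_{x\ge0}\big(S_3(x)-\tfrac32x^2\big)+O(\delta)=10+O(\delta).$$
Conversely, every pair $(q,q)$ with $q\in\mathcal Q$ is feasible in $\mathrm{LP}(1)$, whose value is $S_3(1)+O(\delta)$. So $W^*\ge\mathbb F[S(1)]-\frac32\ge10-O(\delta)$.

Finally let $T=\emptyset$. Case a still applies, and $x=0$ is not an equilibrium decision. The producer's measure now minimizes $\langle u,P(x)\rangle$ alone. On $(0,6/5]$ we have $P_2=O(\delta)$ and $P_1>P_2$. Each point of $A(Y^p)\cup B(Y^c)$ gives a value of at least $\frac{15}{16}\min\{P_3,P_4\}-O(\delta)$, which is bounded below on $J$ by a positive absolute constant. So $u=e_2$ is the only minimizer, and $\bar x$ is the only equilibrium decision. This proves (iii). ∎

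### 4.4. Consequences

**Corollary 6.** *Consider markets with $|\Omega\setminus T|=2$.*

*(i) For every $m\ge1$ there is such a market with $|\Omega|=O(m)$, $K=O(m)$ and exactly $2^{m+1}+1$ equilibria.*

*(ii) Given a market and a rational equilibrium, it is NP-complete to decide whether there is an equilibrium with a different decision. It is NP-hard to decide whether there is one that both agents strictly prefer.*

*(iii) Counting equilibria is #P-hard, even when their number is finite.*

*(iv) For each fixed $\gamma\in(0,1/2)$, it is NP-hard to distinguish markets whose only equilibrium has $U_p+U_c\le\gamma W^*$ from markets that have an equilibrium with $U_p+U_c\ge(1-\gamma)W^*$.*

*Proof.* For (i), apply Theorem 3 to the formula with $m$ variables and no clauses. The hardness claims follow from Theorem 3, since deciding whether $N>0$ is NP-hard and computing $N$ is #P-hard. For (iv), take $\eta=\gamma$.

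It remains to prove membership in NP in (ii). If $X$ contains a second point, then some endpoint $x$ from Proposition 2(i) differs from the given decision. Primal feasibility, dual feasibility, zero duality gap and zero margin for $\mathrm{LP}(x)$ form a linear system over the field $\mathbb Q(x)$, which has degree at most two. This system has a solution of polynomial size by Cramer's rule. That solution and $x$ form a certificate. ∎

We close with three remarks on the scope of these results.

**Remark 1.** The number two in Corollary 6 cannot be lowered. By Proposition 2(ii), adding the security for scenario 1 makes the decision unique and efficient. When $N=0$, the first $|\Omega|-2$ securities leave the spot prices unchanged, and the next one raises total welfare from at most $2\eta$ to at least $10-\eta$. Proposition 2(i) shows that the growth rate $2^{\Theta(m)}$ is also the largest possible for isolated equilibrium decisions when $|\Omega|$ and $K$ are $O(m)$.

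**Remark 2.** The multiplicity is not caused by the identical scenarios. At $x=0$ and at the points of $I$ where $s(x)$ is an integer, the set of margins $\Gamma(x)$ has a strict sign. This sequence of signs changes $2N+1$ times. By upper semicontinuity, the signs survive small changes in $(c,c_r,V,r)$. So there are at least $2N+1$ equilibria on an open set of these data.

**Remark 3.** The number $\varepsilon$ is exponentially small, though it has polynomially many digits. The reduction therefore says nothing about equilibria in which portfolios are optimal only up to an inverse polynomial error. The risk measure also depends on $\Phi$. We make no claim about a fixed standard risk measure such as CVaR.

## Appendix A. Proof of Lemma 4

We fold an interval $m$ times and read a truth assignment from the signs of the folds. A weighted sum of the folds interpolates the square function, a device used by Yarotsky [17].

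### A.1. Statement of the linear program

Let $\Phi$ have $\ell\ge0$ clauses, and put $n=m+\ell+3$. Associate the term $z_{j-1}$ with variable $j$, and the term $-z_{j-1}$ with its negation. Starting from $z_0=\zeta\in[-2^m,2^m]$, consider the recursion
$$
\begin{aligned}
z_j&=|z_{j-1}|-2^{m-j}&&(1\le j\le m),\\
z_{m+1}&=|z_m|,\\
z_{m+1+k}&=\text{the maximum of the terms of clause }k&&(1\le k\le\ell),\\
z_{n-1}&=\max\{z_{m+1}-1,\,-z_{m+2},\dots,-z_{m+1+\ell}\},\\
z_n&=\max\{0,-z_{n-1}\}.
\end{aligned}
$$
Write it as $z_j=g_j(z_0,\dots,z_{j-1})$, and call its solution $z(\zeta)$. Each $g_j$ is a maximum of affine functions and is 1-Lipschitz for the supremum norm. Define
$$R=\{z:\ |z_0|\le2^m,\ \ g_j(z)\le z_j\le2^m\ (1\le j\le n),\ \ z_n\le1\},\qquad L(z)=\sum_{j=1}^n2^{m+1-j}z_j .$$
The set $R$ is given by $O(|\Phi|)$ linear inequalities, whose slacks form $H$. On $R$ we have $|z_j|\le2^m$ and $z_n\ge0$, and every slack is at most $2^{m+2}$. Induction gives $|z_j(\zeta)|\le2^{m-j}$ for $j\le m$, and it follows that $z(\zeta)\in R$.

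### A.2. The curve $z(\zeta)$

Call a function a *zigzag* if it is affine with slope $\pm1$ between consecutive integers, and its value at each integer $i$ is an integer of the same parity as $i$. Zigzags are closed under negation and under adding an even integer. They are also closed under maxima. Indeed, the difference of two zigzags is even at integers and changes by at most 2 over a unit interval, so it cannot take both signs there.

Hence $z_0,\dots,z_{m-1}$ and $|z_{m-1}|$ are zigzags in $\zeta$. Since $|z_{m-1}|\le2$, the function $z_m$ equals $0$ at odd integers and $\pm1$ at even ones, and is affine in between. So $z_{m+1}-1$ is a zigzag, as are the clause variables and $z_{n-1}$. A zigzag cannot take both signs between consecutive integers, so $z_n$ is also affine there. Thus $z(\zeta)$ is affine on every interval $[i,i+1]$.

If $i$ is even, then $z_{n-1}(i)\ge0$, and so $z_n(i)=0$.

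If $i$ is odd, then $z_0(i),\dots,z_{m-1}(i)$ are odd. Declare variable $j$ true when $z_{j-1}(i)>0$. These signs determine $i$, by back substitution from $z_m=0$. The $2^m$ odd integers thus correspond bijectively to the assignments. A clause variable is at least $1$ if its clause is satisfied, and at most $-1$ otherwise. Since $z_{m+1}(i)=0$, we obtain $z_n(i)=1$ if all clauses are satisfied, and $z_n(i)=0$ otherwise. This proves (b).

### A.3. Parametric solution

A point $z\in R$ is determined recursively by $z_0$ and the excesses $z_j-g_j(z)\ge0$. Start from $z(z_0)$, where all excesses vanish, and raise them to their values one at a time. Raising the $j$th excess by $v>0$ raises $z_j$ by $v$. By the Lipschitz property, it moves each later coordinate by at most $v$. It therefore raises $L$ by at least
$$v\Big(2^{m+1-j}-\sum_{k=j+1}^n2^{m+1-k}\Big)>0 .$$
So $z(\zeta)$ is the only minimizer of $L$ among points of $R$ with $z_0=\zeta$.

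Along the curve we have $z_{j-1}^2=z_j^2+2^{m+1-j}z_j+4^{m-j}$ for $1\le j\le m$. At integers we also have $z_m^2=z_{m+1}$. Summing these identities gives
$$\sum_{j=1}^{m+1}2^{m+1-j}z_j(i)=i^2-\sum_{j=1}^m4^{m-j}.$$
The remaining terms of $L$ have total weight less than 1, and each coordinate of $z(\zeta)$ is 1-Lipschitz. Hence
$$s_i:=\tfrac12\big(L(z(i+1))-L(z(i))\big)\in(i,i+1).$$
On $[i,i+1]$, the function $\zeta\mapsto L(z(\zeta))-2s\zeta$ has slope $2(s_i-s)$. The numbers $s_i$ are strictly increasing, which proves (a). ∎
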